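# Coupled Placement Below a Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract** A job in a data center typically draws on a compute node and a storage node at the same time. In the minimization version of *Coupled Placement* (MinCP), every job must be given such a pair of capacitated nodes at minimum total cost. In *k-Sided Placement* (Min$k$SP), it must be given a $k$-tuple. Korupolu, Meyerson, Rajaraman and Tagiku showed that the optimal cost can be attained in polynomial time if capacities may be exceeded by a factor of $k+1$, which is 3 for MinCP.

We lower this factor to $20/7$ for MinCP, and to $k+1-\frac{1}{k+5}$ for Min$k$SP for every $k\ge 2$. The algorithm is deterministic, allows arbitrary costs and nonnegative demands, and runs in polynomial time when the permitted tuples are listed explicitly. Its cost never exceeds the optimum of the natural linear program. To our knowledge, no factor below 3 was known for MinCP. For large $k$, the $O(\log k/\log\log k)$ bound of Harris and Srinivasan remains smaller. We also show that no rounding of this linear program for MinCP can both preserve its cost and guarantee a factor below $5/2$.

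## 1 Introduction

Computation and storage in a data center are usually supplied by different machines. How well a job runs depends on the two machines jointly, since its data must travel between them. An operator therefore has to choose a pair of nodes for every job while keeping each node within its capacity. This is the Coupled Placement problem of Korupolu, Singh and Bamba [10].

Korupolu, Meyerson, Rajaraman and Tagiku [9] gave the first constant-factor guarantee for the problem. Their iterative rounding algorithm attains the optimal cost and uses at most three times the capacity of any node. With $k$ kinds of resources it uses at most $k+1$ times the capacity. This extends the factor 2 of Shmoys and Tardos [15] for a single resource, at a price of one full capacity for each additional resource.

For a single resource, the factor 2 is the best that the natural linear program allows. For many resources, methods based on the Lovász Local Lemma do much better than $k+1$ [6]. These facts leave open whether 3 is the right answer for two resources, the case that motivates the problem. In this paper we show that it is not.

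### 1.1 Problem definition

An instance of Min$k$SP has $k$ disjoint sets of nodes $S_1,\dots,S_k$, called *sides*, and a set $T$ of jobs. Every node has a nonnegative capacity. Every job $j$ has a list $E_j$ of *options*. An option $e$ specifies one node from each side, a nonnegative demand at each of these nodes, and a cost $f_e$. Options of different jobs are regarded as distinct. The lists are part of the input, and all numbers are rational. MinCP is the case $k=2$.

A *placement* selects one option for each job. It is *feasible* if the total demand at every node is at most the capacity of that node. Following [9], an *$\alpha$-approximation algorithm* is one that, whenever a feasible placement exists, returns a placement with two properties. It costs no more than the cheapest feasible placement, and its total demand at every node is at most $\alpha$ times the capacity.

### 1.2 Our Results

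Our main result concerns coupled placement.

- MinCP has a deterministic polynomial-time $20/7$-approximation algorithm (Theorem 1).

The same algorithm goes below $k+1$ for any larger number of sides.

- For every $k\ge2$, Min$k$SP has a deterministic polynomial-time $\left(k+1-\frac1{k+5}\right)$-approximation algorithm (Theorem 2). The same ratio follows for the makespan of $k$-dimensional jobs on unrelated machines (Corollary 1).

Both theorems hold relative to the natural linear program, which limits how far they can be improved.

- A rounding that never exceeds the cost of this linear program cannot guarantee a factor below $3-1/k$. For MinCP this is $5/2$ (Proposition 1).

These bounds matter for small $k$. We do not improve the asymptotic bound of [6], nor the refined bound of [9] for demands that are small relative to the capacities.

The algorithm of [9] keeps each capacity constraint until it can be dropped. Its analysis can be read as a token argument in which every variable divides its tokens equally among its $k$ nodes. We divide them unequally. The first $k-1$ sides receive enough to support the smaller factor, and the last side is left short.

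A node that is short of tokens turns out to be nearly finished: deleting any one of a few options would make its constraint unnecessary. We replace its constraint by a new one on at most $k+1$ variables, and we insert these variables into the constraints of its neighbors. The node then gains tokens as its new constraint approaches tightness, and leaves them to its neighbors otherwise. This step requires the neighbors to be nearly finished as well. When they are not, we show that they have enough spare tokens to cover the shortage.

### 1.3 Related Work

The case $k=1$ is the generalized assignment problem. Lenstra, Shmoys and Tardos [12] obtained the factor 2 without costs and proved that a factor below $3/2$ is NP-hard. Shmoys and Tardos [15] obtained the factor 2 with optimal cost. For $k$-dimensional jobs on unrelated machines, a special case of $k$-sided placement, Azar and Epstein [1] gave a $(k+1)$-approximation.

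The partial resampling framework of Harris and Srinivasan [6] gives $O(\log k/\log\log k)$ for that scheduling problem, and [9] reports that it applies to Min$k$SP too. Sandeep [14] proved a nearly matching hardness result when the dimension is part of the input, assuming that NP has no zero-error quasipolynomial-time algorithms.

Rounding column-sparse systems by counting tight constraints goes back to Beck and Fiala [3] and Karp et al. [7]. Guo, Fang and Lu [5] recently obtained the square-root dependence on sparsity in the Beck–Fiala problem, with constants too large to help at $k=2$.

Our analysis uses the fractional token method of Bansal, Khandekar and Nagarajan [2] and Király, Lau and Singh [8]; see also [11]. Two other ideas have precedents. Pritchard and Chakrabarty [13] replace individual constraints by ones that round better. Bukh [4] improves the Beck–Fiala theorem by treating constraints that share a variable jointly. Our proofs need only standard facts about linear programming.

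## 2 The minimization version

We first discard every option whose demand at some node exceeds that node's capacity. We then divide demands by capacities, reading $0/0$ as $0$. Each option $e$ now has a *size* $p_{ue}\in[0,1]$ at each of its nodes $u$. The relaxation used in [9] becomes

$$
\begin{aligned}
\text{Minimize:}\quad & \sum_e f_e x_e\\
\text{Subject to:}\quad & \sum_{e\in E_j}x_e=1, && \forall j\in T,\\
& \sum_{e\ni u}p_{ue}x_e\le 1, && \forall u\in S_1\cup\dots\cup S_k,\\
& x\ge 0 .
\end{aligned}\tag{1}
$$

If (1) is infeasible, then no feasible placement exists, so we assume that it is feasible. Put $U=S_1\cup\dots\cup S_{k-1}$ and $V=S_k$. Every option has $k-1$ nodes in $U$ and one node in $V$.

### 2.1 A 20/7-approximation algorithm for MinCP

We keep $k\ge2$ as a symbol so that the argument can be reused in Section 2.2. For a rational parameter $0<\delta\le 1/7$, let

$$
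a=1-\delta,\qquad \theta=1+a,\qquad \Delta=k-\delta,\qquad \alpha=\Delta+1,\qquad c=\frac{a}{ka+1},\qquad \kappa=\frac{\delta}{k-1}.
$$

The algorithm achieves the factor $\alpha$ provided that

$$
\kappa\alpha+\delta(\alpha+1)<1, \tag{C1}
$$

$$
\theta c+(k-1)\delta\le a^2. \tag{C2}
$$

For MinCP we take $\delta=1/7$. Then $a=6/7$, $\theta=\Delta=13/7$, $\alpha=20/7$, $c=6/19$ and $\kappa=1/7$. The two conditions read $47/49<1$ and $97/133\le 36/49$, and both hold.

**Open nodes and decisive options.** The algorithm deletes options one at a time. Let $E$ be the set of surviving options, and let $E(u)$ be the set of those that use node $u$. An option whose variable equals 1 stays in $E$. The *excess* of $u$ is

$$
R_u=\sum_{e\in E(u)}p_{ue}-\alpha .
$$

The node $u$ is *open* if $R_u>0$, and *closed* otherwise. A closed node has load at most $\alpha$ in every placement made from surviving options.

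An option $e\in E(u)$ is *decisive for $u$* if $p_{ue}\ge R_u$, that is, if $u$ is closed after $e$ is deleted. Excesses never increase, so a decisive option remains decisive as long as it survives.

An option is *free* if it is decisive for at least one of its nodes in $U$, and *blocked* otherwise. Note that a blocked option has all of its nodes in $U$ open.

**The current LP.** We maintain a linear program on the surviving options. It has the objective, job constraints and nonnegativity constraints of (1), together with one constraint for each open node.

For an open node $u\in U$ this constraint is

$$
\sum_{e\in E(u)}p_{ue}\,\varphi_{ue}(x)\le 1, \tag{2}
$$

where $\varphi_{ue}$ is an affine function, initially $\varphi_{ue}(x)=x_e$.

An open node $v\in V$ is either *plain* or *rewritten*. A plain node has its constraint from (1). Initially every open node of $V$ is plain.

Let $\bar x$ be a feasible point, and let $v$ be a plain node with at least $k$ decisive options. List these options as $e_1,e_2,\dots$ in nondecreasing order of $\bar x_e$, breaking ties by a fixed rule. For $i\le k+1$, let $y_i$ denote the variable $x_{e_i}$. If there are exactly $k$ decisive options, let $y_{k+1}$ be the constant 1. Write $\bar y_i$ for the value of $y_i$ at $\bar x$. We call $v$ *light* if

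$$
\bar y_1+\dots+\bar y_k+a\,\bar y_{k+1}\le 1. \tag{3}
$$

We call $v$ *ready* if it is light and $e_1,\dots,e_k$ are all free.

**The algorithm.** Algorithm RewriteRound repeats the following round.

1. **Extreme point:** Find an optimal extreme point $\bar x$ of the current LP.

2. **Delete, rewrite or stop:** Perform the first of these steps that applies.

   a. If $\bar x_e=0$ for some $e\in E$, delete $e$ and substitute 0 for $x_e$ wherever it appears. Drop the constraints of the nodes that become closed.

   b. If some plain node $v$ is ready, mark it as rewritten, freeze its labels $e_i$ and $y_i$, and replace its constraint by
   $$
   y_1+\dots+y_k+c\,y_{k+1}\le 1. \tag{4}
   $$
   For each $i\le k$, choose a node $u\in U$ of $e_i$ for which $e_i$ is decisive, and call it the *partner* of $e_i$. For this $u$, set
   $$
   t_{e_i}(x)=\sum_{j\le k,\ j\ne i}y_j+\theta c\,y_{k+1},\qquad
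   \varphi_{ue_i}(x)=1-\theta(1-y_i)+t_{e_i}(x). \tag{5}
   $$

   c. Otherwise, stop and output $\bar x$.

Each option has one node in $V$, and that node is rewritten at most once. Hence an option has at most one partner.

We will use two consequences of decisiveness. First, deleting an option that has a partner leaves the partner closed. Second, as long as a rewritten node is open, all the options appearing in its constraint (4) survive.

**Lemma 1** *After step 2a or step 2b, the point $\bar x$, restricted to the surviving options, is feasible for the new LP.*

*Proof* Suppose that step 2a deletes $e$. Substituting 0 for $x_e$ changes no value at $\bar x$. The deletion also removes the term $p_{ue}\varphi_{ue}$ from (2) at each node $u\in U$ of $e$. If $u$ remains open, then it is not the partner of $e$, so this term had value $p_{ue}\bar x_e=0$. Thus all remaining constraints hold.

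Now consider step 2b. Constraint (4) follows from (3), because $c\le a$. Fix $i\le k$, and write $\xi=\bar y_{k+1}$ and $Y=\sum_{j\le k,\,j\ne i}\bar y_j$. The ordering gives $Y\le(k-1)\xi$. By (C2) and then (3),

$$
t_{e_i}(\bar x)=aY+\delta Y+\theta c\,\xi\le aY+\big((k-1)\delta+\theta c\big)\xi\le a(Y+a\xi)\le a(1-\bar y_i).
$$

Since $\theta-a=1$, the new function $\varphi_{ue_i}$ has value at most $\bar y_i$ at $\bar x$. The old function had value exactly $\bar y_i$. So no left-hand side in (2) increases. ∎

It remains to show that the algorithm stops only when its work is done. **In Lemmas 2–7, $\bar x$ is the extreme point at which it stops.** Thus every coordinate of $\bar x$ is positive, and no node is ready.

Write $w_e=1-\bar x_e$. If $e$ has a partner, write $t_e$ for $t_e(\bar x)$. Otherwise, put $t_e=aw_e$. In both cases $t_e\ge0$. For each node $u\in U$ of $e$, put

$$
s_{ue}=1-\varphi_{ue}(\bar x)=
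\begin{cases}
\theta w_e-t_e & \text{if $u$ is the partner of $e$,}\\
w_e & \text{otherwise.}
\end{cases}
$$

We distribute tokens in two stages.

- **Shares.** Each option $e\in E$ gives $\max(s_{ue},0)$ tokens to each of its open nodes $u\in U$. It gives $t_e$ tokens to its node in $V$, if that node is open.
- **Taxes.** Call $e$ *taxed* if it is blocked and $w_e\ge 2/5$. For each taxed option $e$, each of its $k-1$ nodes in $U$ pays $\tau_e=\delta+\kappa w_e$ tokens to its node in $V$.

Since $\kappa\le\delta\le1/7$, every taxed option satisfies

$$
2\tau_e\le \tfrac27(1+w_e)\le w_e. \tag{6}
$$

We begin with the rewritten nodes.

**Lemma 2** *Let $v$ be an open rewritten node. Then $t_{e_i}<\theta w_{e_i}$ for every $i\le k$. If constraint (4) is tight, then $v$ receives at least $\Delta$ tokens.*

*Proof* Write $\xi=\bar y_{k+1}$ and $Y=\sum_{j\le k,\,j\ne i}\bar y_j$. We have $Y>0$, because $k\ge2$ and the options $e_1,\dots,e_k$ all survive. By (4),

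$$
\theta w_{e_i}\ge\theta(Y+c\xi)=t_{e_i}+aY>t_{e_i}.
$$

If (4) is tight, then $\bar y_1+\dots+\bar y_k=1-c\xi$. The option $e_{k+1}$ has no partner, so it gives $a(1-\xi)$ tokens to $v$. This amount is zero if $y_{k+1}$ is the constant 1. Adding the shares of $e_1,\dots,e_k$, we see that $v$ receives at least

$$
(k-1)(1-c\xi)+k\theta c\,\xi+a(1-\xi)=k-1+a+\big(c(ka+1)-a\big)\xi=\Delta. \qquad ∎
$$

**Lemma 3** *The shares given by an option $e$ total at most $\Delta w_e$. If $w_e>0$, then the share given to its node in $V$ is strictly less than $\Delta w_e$.*

*Proof* If $e$ has no partner, its shares total at most $(k-1)w_e+aw_e=\Delta w_e$. Its node in $V$ gets at most $aw_e$, and $a<\Delta$.

Suppose that $e$ has partner $u$, and let $v$ be its node in $V$. If $v$ is open, then Lemma 2 gives $0\le t_e<\theta w_e$, so $u$ and $v$ together get at most $\theta w_e$. If $v$ is closed, it gets nothing, and $u$ gets at most $\theta w_e$ because $t_e\ge0$. Each of the other $k-2$ nodes gets at most $w_e$. Both claims now follow from $\theta+k-2=\Delta$. ∎

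Next we show that the nodes of $U$ can afford their taxes.

**Lemma 4** *Every open node $u\in U$ holds strictly more than $\Delta$ tokens after paying its taxes.*

*Proof* Write $p_e=p_{ue}$, $s_e=s_{ue}$, $R=R_u>0$ and $r=\min(R,1)$. All sums are over $E(u)$. We have $\sum p_e=\alpha+R$, so (2) gives $\sum p_es_e\ge\Delta+R$.

We claim that the amount $u$ keeps from an option $e$ is at least

$$
b_e=p_e\big((1-\kappa r)s_e-\delta r\big).
$$

If $e$ is not taxed, then $u$ keeps $\max(s_e,0)\ge b_e$.

If $e$ is taxed, then it is blocked. It therefore has no partner, so $s_e=w_e$. It is also not decisive for $u$, so $p_e\le r$. By (6),

$$
b_e=p_e(w_e-r\tau_e)\le r(w_e-r\tau_e)=(w_e-\tau_e)-(1-r)\big(w_e-(1+r)\tau_e\big)\le w_e-\tau_e.
$$

The right-hand side is what $u$ keeps, which proves the claim.

Summing over $e$, the node $u$ holds at least

$$
(1-\kappa r)(\Delta+R)-\delta r(\alpha+R). \tag{7}
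$$

If $R\le1$, then $r=R$, and by (C1) the quantity (7) equals

$$
\Delta+R\big(1-\kappa(\Delta+R)-\delta(\alpha+R)\big)\ \ge\ \Delta+R\big(1-\kappa\alpha-\delta(\alpha+1)\big)\ >\ \Delta .
$$

If $R\ge1$, then $r=1$, and (7) is increasing in $R$ because $\kappa+\delta<1$. So it exceeds $\Delta$ in this case too. ∎

For the plain nodes, we first identify the only way in which the shares can fall short.

**Lemma 5** *Let $v$ be an open plain node with $a\sum_{e\in E(v)}w_e<\Delta$. Then $v$ has at least $k$ decisive options and is light.*

*Proof* Write $p_e=p_{ve}$ and $R=R_v$. The constraint of $v$ gives $\sum_{E(v)}p_ew_e\ge\Delta+R$. Condition (C1) implies $\delta\alpha<1$, which is the same as $\delta\Delta<a$. Hence

$$
0\le\sum_{e\in E(v)}(1-p_e)w_e<\frac{\Delta}{a}-\Delta-R=\frac{\delta\Delta}{a}-R<1-R .
$$

In particular, $R<1$.

Let $D$ be the set of options decisive for $v$, and let $N=E(v)\setminus D$. Every $e\in N$ has $1-p_e>1-R$, so the last display gives $\sum_Nw_e<1$. Since $p_e<R$ on $N$, we get $\sum_Np_ew_e\le R$. Therefore

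$$
\sum_{e\in D}p_ew_e\ge\Delta .
$$

Each term is at most 1 and $\Delta>k-1$, so $|D|\ge k$.

Let $\xi=\bar y_{k+1}$. The difference $\xi-\bar x_e$ is nonnegative for $e_1,\dots,e_k$, and nonpositive for the other options of $D$. Hence

$$
\sum_{i=1}^k(\xi-\bar y_i)\ \ge\ \sum_{e\in D}p_e(\xi-\bar x_e)\ =\ \xi\sum_{e\in D}p_ew_e-(1-\xi)\sum_{e\in D}p_e\bar x_e\ \ge\ \xi\Delta-(1-\xi).
$$

Since $\Delta+1-k=a$, this rearranges to (3). ∎

**Lemma 6** *Every open plain node $v$ receives at least $\Delta$ tokens.*

*Proof* No option of $v$ has a partner, so the shares of $v$ total $a\sum_{E(v)}w_e$. If this is at least $\Delta$, we are done. Otherwise $v$ is light by Lemma 5. It is not ready, so some $e_i$ with $i\le k$ is blocked.

Write $\xi=\bar y_{k+1}$. By (3) and the ordering,

$$
w_{e_i}\ge a\xi\ge a\bar y_i=a(1-w_{e_i}).
$$

Thus $w_{e_i}\ge a/(1+a)\ge 6/13>2/5$, and $e_i$ is taxed. The tax that $v$ receives on $e_i$ is

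$$
(k-1)\tau_{e_i}=\delta(k-1)+\delta w_{e_i}\ge\delta(k-1)+a\delta\xi .
$$

By (3) again, the shares of $v$ total at least

$$
a\sum_{j=1}^{k+1}(1-\bar y_j)\ge a(k-\delta\xi).
$$

These two lower bounds add up to $ak+\delta(k-1)=\Delta$. ∎

**Lemma 7** *When the algorithm stops, $\bar x_e=1$ for every $e\in E$, and every node is closed.*

*Proof* Let $B$ be the set of open nodes whose constraints are tight at $\bar x$. An extreme point has at least $|E|$ tight constraints. No nonnegativity constraint is tight, and there are $|T|$ job constraints. Therefore

$$
|B|\ge|E|-|T|=\sum_{e\in E}w_e .
$$

Taxes only move tokens between nodes. So by Lemma 3, the nodes hold at most $\Delta\sum_ew_e\le\Delta|B|$ tokens in total.

By Lemmas 2, 4 and 6, every node of $B$ holds at least $\Delta$ tokens. No node holds a negative amount, since only open nodes of $U$ pay taxes and Lemma 4 covers them.

An open node of $U$ would hold more than $\Delta$ tokens. Whether or not it belongs to $B$, the total would then exceed $\Delta|B|$. Hence all nodes of $U$ are closed, and shares go only to nodes of $V$.

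If some $w_e$ were positive, the second part of Lemma 3 would now make the total strictly less than $\Delta|B|$. This is impossible, so $\bar x_e=1$ for every $e\in E$.

Finally, suppose that some $v\in V$ is open. If $v$ is plain, its constraint gives $\sum_{E(v)}p_{ve}\le1$, which contradicts $R_v>0$. If $v$ is rewritten, the left-hand side of (4) is at least $k>1$, which contradicts the feasibility of $\bar x$. ∎

**Theorem 1** *With $\delta=1/7$, RewriteRound is a deterministic polynomial-time $20/7$-approximation algorithm for MinCP. More precisely, whenever (1) is feasible, it returns a placement that costs at most the optimum of (1) and loads every node to at most $20/7$ times its capacity.*

*Proof* The first LP is (1) without the constraints of the closed nodes. It is feasible, and its optimum is at most that of (1). By Lemma 1, every later LP is feasible and the optimum never increases. Each LP is bounded because of the job constraints, so it has an optimal extreme point.

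Every round except the last deletes an option or rewrites a node of $V$. The number of rounds is therefore linear in the size of the input. Every coefficient of a node constraint is a sum of polynomially many terms, each a rational constant determined by $k$ and $\delta$, possibly multiplied by a size. So each round takes polynomial time.

By Lemma 7 and the job constraints, the output is a placement. All nodes are closed, so every normalized load is at most $\alpha=20/7$. ∎

### 2.2 A $\left(k+1-\frac1{k+5}\right)$-approximation algorithm for Min$k$SP

The proofs in Section 2.1 use only $k\ge2$, $0<\delta\le1/7$, (C1) and (C2). It remains to choose $\delta$ for general $k$.

**Lemma 8** *For every $k\ge2$, the value $\delta=1/(k+5)$ satisfies (C1) and (C2).*

*Proof* We have $\alpha<k+1\le3(k-1)$. Hence

$$
\kappa\alpha+\delta(\alpha+1)<3\delta+(k+2)\delta=1,
$$

which is (C1).

For (C2), put $m=k+5\ge7$. Then $a=(m-1)/m$, $\theta=(2m-1)/m$ and $ka+1=(m^2-5m+5)/m$. It follows that

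$$
a^2-(k-1)\delta-\theta c=\frac{4m+1}{m^2}-\frac{(m-1)(2m-1)}{m(m^2-5m+5)}=\frac{2m(m-1)(m-7)+5}{m^2(m^2-5m+5)}>0. \qquad ∎
$$

**Theorem 2** *For every $k\ge2$, RewriteRound with $\delta=1/(k+5)$ is a deterministic polynomial-time $\left(k+1-\frac1{k+5}\right)$-approximation algorithm for Min$k$SP with explicitly listed options. Whenever (1) is feasible, it meets this load bound at a cost of at most the optimum of (1).*

*Proof* By Lemma 8, Lemmas 1–7 apply. The proof of Theorem 1 then goes through with $\alpha=k+1-\delta$. The constants in (4) and (5) have $O(\log k)$ bits, so the running time is polynomial even when $k$ is part of the input. ∎

In $k$-dimensional scheduling on unrelated machines, each job has a nonnegative integer vector of length $k$ for each machine. The makespan of a schedule is the largest load over all machines and coordinates.

**Corollary 1** *For every $k\ge2$, the minimum makespan in $k$-dimensional scheduling on unrelated machines can be approximated within a factor of $k+1-\frac1{k+5}$ in deterministic polynomial time.*

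*Proof* Given an integer $M\ge0$, represent each machine by $k$ nodes of capacity $M$, one on each side. Give each job one option of cost zero per machine, with the corresponding vector as its demands. By binary search, find the least $M$ for which (1) is feasible. This $M$ is at most the optimal makespan, and Theorem 2 gives a schedule of makespan at most $\alpha M$. ∎

**Integrality gap.** The gap construction of [9] grows as $\Omega(\log k/\log\log k)$. For two sides, the following small example gives a stronger limit on roundings that preserve the cost of (1).

**Proposition 1** *For every $k\ge2$ and rational $0<\varepsilon<1/2$, there is an instance for which (1) is feasible and every placement that costs at most the optimum of (1) loads some node to at least $3-1/k-\varepsilon$ times its capacity.*

*Proof* Side $i$ has two nodes $u_i$ and $u_i'$ of capacity 1. All demands at primed nodes are zero. There are three jobs.

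- Job $A$ has two options. The first uses $(u_1,\dots,u_k)$, has unit demands, and costs 0. The second uses $(u_1',\dots,u_k')$ and costs 1.
- Job $B$ has $k$ options of cost 0. The $i$th has demand 1 at $u_i$ and uses the primed nodes on the other sides.
- Job $C$ has one option, of cost 0, with demand $1-1/k-\varepsilon$ at every $u_i$.

Give the two options of $A$ the values $\varepsilon$ and $1-\varepsilon$, each option of $B$ the value $1/k$, and the option of $C$ the value 1. This solution of (1) costs $1-\varepsilon$. Any placement of cost less than 1 uses the first option of $A$. The node $u_i$ chosen by $B$ then carries all three jobs, and its load is $3-1/k-\varepsilon$. ∎

## 3 Concluding remarks

We have shown that MinCP can be solved at optimal cost with capacities exceeded by a factor of at most $20/7$, and that the factor $k+1$ can be lowered for every $k\ge2$. The best factor for a cost-preserving rounding of the MinCP linear program now lies between $5/2$ and $20/7$, and its exact value is open. The lower bound concerns this linear program only and is not a hardness result.

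Our algorithm uses the partition into sides to ensure that no two rewritten nodes share an option. A version that rewrites nodes on every side might give a smaller factor, and might also apply to systems with no such partition.
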